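# A Phase Transition in Learning Ising Models from One Trajectory of Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how long a Markov chain must be observed in order to learn its stationary Ising distribution when the transition rates are unknown and the initial state is arbitrary. The model has $n$ spins and bounded width, and its interaction matrix has spectrum in $[0,1+s]$. Up to constant factors, the minimax observation time is $|s|^{-1}\log(en|s|^3)$ for $s\le -n^{-1/3}$, $n^{1/3}$ for $|s|\le n^{-1/3}$, and $ns^2$ for $s\ge n^{-1/3}$. It thus passes from logarithmic to linear at the spectral threshold for rapid mixing, although learning from independent samples has no such transition.

The upper bound is attained in polynomial time and rests on a defective logarithmic Sobolev inequality that holds across the threshold. The same rates hold, up to a logarithmic factor, for reversible single-site chains. The threshold persists even when every flip rate is within a factor of two of its Glauber value.

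*Key words and phrases:* Graphical models, Learning from dynamics, Minimax rate, Phase transition.

## 1. INTRODUCTION

Recovering the interactions of an Ising model is a basic problem in high-dimensional learning. In statistical physics, economics and network science, the data often come from watching one system evolve. That system may be far from equilibrium, and the rule by which it moves is seldom known. A useful guarantee should therefore cover an arbitrary initial state and a broad class of dynamics.

Earlier guarantees are of three kinds. The first assumes independent samples from the model. Then $O(\log n)$ samples suffice at any bounded interaction strength (Bresler, 2015; Klivans and Meka, 2017; Wu, Sanghavi and Dimakis, 2019).

The second assumes a trajectory of the Glauber dynamics with all update attempts recorded. Logarithmically many updates per site suffice, however slowly the chain mixes (Bresler, Gamarnik and Shah, 2018; Gaitonde and Mossel, 2024). Shen et al. (2026) and Tirukkonda and Dasarathy (2026) give mixing-free results for Gaussian models.

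The third kind weakens what is known about the sampler. Jayakumar et al. (2024) learn from independent draws of a distribution that nearly satisfies detailed balance. Closest to this paper, Gaitonde, Moitra and Mossel (2025) learn bounded-degree models from the spin flips alone, in observation time $O(\log n)$. They cover a class of reversible chains with local, structured update rules, which includes the Metropolis chain. They leave open how broadly such guarantees extend among single-site chains.

None of these guarantees changes its dependence on $n$ at a critical temperature. Sampling behaves differently. The Glauber dynamics mixes rapidly if the spectrum of the interaction matrix lies in an interval of length less than one (Bauerschmidt and Bodineau, 2019; Eldan, Koehler and Zeitouni, 2022), and it can take exponential time beyond that point (Ding, Lubetzky and Peres, 2009). Risteski and Vuong (2026) establish a computational transition for learning to sample.

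We show that parameter learning has an information-theoretic transition at the spectral threshold once the dynamics is unknown. We assume only that the chain preserves the model and that its flip rates are bounded below. The minimax observation time has order $\log n$ below the threshold, $n^{1/3}$ at it, and $n$ above it. Our upper and lower bounds match throughout the critical window, which has width $n^{-1/3}$.

This also settles the question of Gaitonde, Moitra and Mossel for the class of all reversible single-site chains with rates comparable to the Glauber rates. Logarithmic observation time suffices for that class exactly when the models lie strictly below the threshold.

Section 2 defines the problem, Section 3 describes the estimator, and Section 4 states the results. All proofs are in the appendices.

## 2. PRELIMINARIES

### 2.1 Ising Models under a Spectral Constraint

An Ising model on $\{\pm1\}^n$ is a distribution
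$$\pi(x)\propto\exp\big(\tfrac12x^\top Jx+b^\top x\big)$$
with $J$ symmetric. The diagonal of $J$ does not affect $\pi$ and may be chosen freely. We fix a width bound $W\ge2$ and an accuracy $\varepsilon\in(0,1/10]$.

**Assumption 1 (Model class).** For a given $s\in[-1/2,1/2]$,
$$0\preceq J\preceq(1+s)I,\qquad |b_i|+\sum_{j\ne i}|J_{ij}|\le W\quad\text{for all }i.$$

The spectral threshold is $s=0$. Write $h_i(x)=b_i+\sum_{j\ne i}J_{ij}x_j$, and let $x^i$ be $x$ with spin $i$ flipped. The Glauber dynamics moves from $x$ to $x^i$ at rate
$$g_i(x)=\{1+e^{2x_ih_i(x)}\}^{-1}\ge\kappa:=(1+e^{2W})^{-1}.$$

### 2.2 Unknown Dynamics and the Minimax Observation Time

We observe the whole path $(X_t)_{0\le t\le T}$ of a continuous-time Markov chain. Its rates $q(x,x')$ and its initial law are unknown.

**Assumption 2 (Dynamics).** The law $\pi$ is stationary for $q$, and $q(x,x^i)\ge g_i(x)$ for all $x$ and $i$.

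Any constant lower bound on the flip rates implies this inequality after a change of time unit. We consider three nested classes.

- The class $\mathrm{all}$ contains every chain satisfying Assumption 2.
- The class $\mathrm{rev}$ contains the reversible single-site chains among them. These have $q(x,x^i)=a_i(x)g_i(x)$, with a *speed* $a_i(x)\ge1$ that does not depend on $x_i$.
- The class $\mathrm{bd}$ further requires $a_i(x)\le2$.

**Definition 1.** For a class $\mathcal Q$, let $T_{\mathcal Q}(n,s)$ be the infimum of those $T$ for which some estimator satisfies
$$P\Big(\max_{i\ne j}|\widehat J_{ij}-J_{ij}|\le\varepsilon\Big)\ge\frac23$$
for every model in Assumption 1, every chain in $\mathcal Q$ and every initial law.

Clearly $T_{\rm bd}\le T_{\rm rev}\le T_{\rm all}$, and each is nondecreasing in $s$.

### 2.3 Notation

Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $W$ and $\varepsilon$. We take $n$ larger than such a constant. Let $s_\pm=\max(\pm s,0)$. Inner products and norms of functions are those of $L^2(\pi)$, and $P_i$ is conditional expectation given all spins except $x_i$. For $u>0$, let $\mathrm{Ent}_\pi(u)=E_\pi u\log u-E_\pi u\log E_\pi u$.

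Let $L$ be the generator of the chain, and put $\mathcal D(f)=\sum_iE_\pi\{f(x^i)-f(x)\}^2$. Stationarity gives
$$\mathcal E(f):=-\langle f,Lf\rangle=\frac12\sum_{x,x'}\pi(x)q(x,x')\{f(x')-f(x)\}^2.$$
Assumption 2 therefore implies
$$\mathcal E(f)\ge\frac\kappa2\mathcal D(f),\qquad \mathcal E(f)\ge\|f-P_if\|^2\quad\text{for each }i.\tag{1}$$

## 3. ESTIMATION WITHOUT A MODEL OF THE DYNAMICS

Set $x_0=1$ and $\xi_i(x)=x_i-\tanh h_i(x)$. The true parameters satisfy the estimating equations
$$P_i(\xi_ix_k)=0,\qquad 1\le i\le n,\quad k\in\{0,\dots,n\}\setminus\{i\}.\tag{2}$$
We call the $n^2$ functions $\xi_ix_k$ the *scores*. They do not involve the rates.

Discard the first half of the path. Draw $n_0=\lceil C\log n\rceil$ independent uniform times in $[T/2,T]$, and let $\widehat E$ denote the average over the configurations at those times. For each $i$, write $\theta\cdot x=\sum_{k\ne i}\theta_kx_k$, including $k=0$, and solve
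$$\widehat\theta^{(i)}\in\arg\min_{\|\theta\|_1\le W}\widehat E\{\log\cosh(\theta\cdot x)-x_i\,\theta\cdot x\}.\tag{3}$$
The estimate is $\widehat J_{ij}=\widehat\theta^{(i)}_j$.

**Remark 1.** Program (3) is the pseudolikelihood method of Besag (1975), in the constrained form studied by Wu, Sanghavi and Dimakis (2019). It is convex and uses neither $s$ nor the rates. The question is how long the underlying trajectory must be.

## 4. FINITE-SAMPLE BOUNDS ON THE OBSERVATION TIME

### 4.1 Decay of the Relative Entropy

Let $K(t)$ be the Kullback–Leibler divergence of the law of $X_t$ from $\pi$.

**Theorem 1.** *Under Assumptions 1 and 2, for every initial law and every $t>0$,*
$$K(t)\le Cn\big\{s_+^2+t^{-2}\exp(-c\,s_-t)\big\}.$$

Exponential decay for $s<0$ follows from Bauerschmidt and Bodineau (2019), but its rate vanishes as $s\uparrow0$. Theorem 1 remains informative at and above the threshold. At $s=0$, every admissible chain satisfies $K(t)\lesssim n/t^2$.

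### 4.2 The Minimax Observation Time

Define
$$R(n,s)=\begin{cases}|s|^{-1}\log(en|s|^3),& s\le-n^{-1/3},\\ n^{1/3},&|s|\le n^{-1/3},\\ ns^2,& s\ge n^{-1/3}.\end{cases}$$

**Theorem 2.** *Uniformly over $s\in[-1/2,1/2]$,*
$$T_{\rm all}(n,s)\asymp R(n,s).$$
*The upper bound is attained by the estimator (3).*

The rate comes from the balance $T\asymp K(T)$. Keeping a score away from zero for time $T$ costs relative entropy of order $T$. Estimation succeeds once the chain has less than that left.

Conversely, a chain can spend its relative entropy to conceal one interaction. Our lower bounds use two instances, with $J_{12}=0$ and $J_{12}=1/4$. They apply even if the learner knows both candidate chains exactly.

**Remark 2.** The learning time is not the mixing time. For the Curie–Weiss model in continuous time, the mixing time has order $n^{1/2}$ in a critical window of width $n^{-1/2}$, and it grows exponentially in $ns^2$ above that window (Ding, Lubetzky and Peres, 2009). Theorem 2 has a different critical exponent and a wider window.

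### 4.3 Reversible Single-site Dynamics

The hard instances for Theorem 2 are not reversible. Imposing reversibility and single-site moves changes the answer by at most a logarithmic factor.

**Theorem 3.** *Uniformly over $s\in[-1/2,1/2]$,*
$$R(n/\log n,\,s)\lesssim T_{\rm rev}(n,s)\lesssim R(n,s).$$

The instances for Theorem 3 use large speeds. The location of the transition does not depend on this.

**Theorem 4.** *For $s\in[-1/2,0)$ we have $T_{\rm bd}(n,s)\lesssim|s|^{-1}\log n$. For $s\in[0,1/2]$,*
$$T_{\rm bd}(n,s)\gtrsim\max\big\{n^{1/5},\ (ns^2/\log n)^{1/3}\big\}.$$

**Remark 3.** In these instances the speed of a spin depends on many other spins. They lie outside the local update rules of Gaitonde, Moitra and Mossel (2025), and show that reversibility and bounded rates cannot replace that structure. We do not determine the exact exponents for the class $\mathrm{bd}$, or the optimal dependence on $W$ and $\varepsilon$.

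**Remark 4.** Relative entropy is used as a finite budget for slowly mixing chains by Liu et al. (2024). Our lower-bound constructions adapt two ideas from physics: autonomous Maxwell demons (Horowitz and Esposito, 2014) and ratchets (Reimann, 2002).

## Appendix A. Properties of Curie–Weiss Models

For a configuration $y$ of a block of spins, let $M=\sum_vy_v$.

**Lemma A.1.** *Let $\delta\in(0,1/2]$, and consider the law on $N$ spins proportional to $\exp\{(1-\delta)M^2/(2(N+1))\}$. Let $p$ be the law of $M$ and $\mathcal G$ the Glauber generator. For every attainable $M\ge1$,*
$$p(M+2)\le e^{-2\delta M/N}p(M).\tag{4}$$
*If $U$ is nonincreasing and twice continuously differentiable on $[M-2,M+2]$, then*
$$\mathcal GU(M)\le|U'(M)|\Big(\delta M+2+\frac{M^3}{N^2}\Big)+2N\sup_{[M-2,M+2]}|U''|.\tag{5}$$

*Proof.* With $v=(M+1)/(N+1)\ge M/N$,
$$\frac{p(M+2)}{p(M)}=\frac{1-v}{1+v}\,e^{2(1-\delta)v}\le e^{-2\delta v},$$
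which proves (4). Since $\tanh u\ge u-u^3$ for $u\ge0$,
$$\mathcal GM\ge N\tanh\frac{(1-\delta)(M-1)}{N+1}-M\ge-\delta M-2-\frac{M^3}{N^2}.$$
The jumps of $M$ have size two and total rate at most $N$. Taylor's formula gives (5). ∎

**Lemma A.2.** *Let $s\in(0,1/2]$, let $m$ be odd with $ms^2\ge16$, and let $0\le\omega\le ms^2/8$. There is $b\in[0,1/4]$ such that the law on $m$ spins proportional to $\exp\{(1+s)M^2/(2m)+bM\}$ satisfies*
$$\frac{P(M>0)}{P(M<0)}=e^{\omega},\qquad P(|M|=1\mid\operatorname{sign}M)\le e^{1-ms^2/8}.$$
*If $\omega=0$, then $b=0$.*

*Proof.* First take $b=0$. A spin with mean $u$ has entropy at least $\log2-u^2/2-u^4/4$. The Gibbs variational principle, applied to independent spins of mean $\sqrt s$, shows that the partition function is at least $2^me^{ms^2/4}$. Let $P_+$ be the law conditioned on $M>0$. By symmetry,
$$P_+(M\le t)\le\exp\Big\{\frac{(1+s)t^2}{2m}-\frac{ms^2}4\Big\}.$$
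Taking $t=1$ and $t=sm/2$ gives $P_+(M=1)\le e^{1-ms^2/4}$ and $E_+M\ge sm/4$.

Let $\Lambda(b)=\log E_+e^{bM}$. With field $b\ge0$, the log-odds of $M>0$ equal $\Lambda(b)-\Lambda(-b)$. This is continuous, vanishes at zero and is at least $bsm/4$. It therefore equals $\omega$ for some $b\le s/2$.

The two conditional probabilities in the lemma equal $P_+(M=1)e^{\pm b-\Lambda(\pm b)}$. The claim follows because $\Lambda(b)\ge b$ and $-\Lambda(-b)\le\omega$. ∎

Disjoint unions of these blocks, padded with non-interacting spins, satisfy Assumption 1. For the block in Lemma A.1 this requires $\delta\ge-s$.

## Appendix B. Technical Lemmas

### B.1 A Defective Logarithmic Sobolev Inequality

Steps 1 and 4 below follow Bauerschmidt and Bodineau (2019), and Step 3 adapts Bobkov and Ledoux (2000). Step 2 carries the argument across the threshold.

**Lemma B.1.** *Under Assumption 1, for every $\eta\in(0,1/4]$ and every $f>0$ with $E_\pi f^2=1$,*
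$$\mathrm{Ent}_\pi(f^2)\le\frac2\eta\mathcal D(f)+D_\eta,\qquad D_\eta=\frac{192\,n(\eta+s)_+^3}{\eta}.$$

*Proof. Step 1: decomposition.* Let $x\sim\pi$ and $\phi\mid x\sim N(J^{1/2}x,I)$. Given $\phi$, the law $\pi_\phi$ of $x$ is a product measure with fields $y=b+J^{1/2}\phi$. The law $\mu$ of $\phi$ has density $e^{-V}$, where
$$V(\phi)=\tfrac12|\phi|^2-\sum_i\log\cosh y_i+\text{const}.$$
With $F(\phi)=E_{\pi_\phi}f^2$,
$$\mathrm{Ent}_\pi(f^2)=E_\mu\mathrm{Ent}_{\pi_\phi}(f^2)+\mathrm{Ent}_\mu(F).\tag{6}$$

*Step 2: convexity up to an additive error.* Let $B(\phi,v)=V(\phi+v)-V(\phi)-\nabla V(\phi)\cdot v$. Put $a=(\eta+s)_+/(1+s)$. Then $a\le1/2$, $a\le2(\eta+s)_+$ and $(1-a)(1+s)\le1-\eta$.

We have $(\log\cosh)''\le1-a+a\mathbf 1\{\tanh^2<a\}$, and the set $\{\tanh^2<a\}$ has length at most $4\sqrt a$. Hence the first-order Taylor remainder of $\log\cosh$ over an increment $\Delta$ is at most
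$$(1-a)\Delta^2/2+4a^{3/2}|\Delta|.$$
Apply this to each coordinate of $J^{1/2}v$ and use the Cauchy–Schwarz inequality:
$$B(\phi,v)\ge\frac\eta2|v|^2-\sqrt{24a^3n}\,|v|\ge\frac\eta4|v|^2-D_\eta.$$
Since $(\log\cosh)''\le1$, we also have $B(\phi,v)\ge-|v|^2/4$. For $t\in(0,1)$ and $z=\phi+tv$, these two bounds give
$$\begin{aligned}(1-t)V(\phi)+tV(\phi+v)-V(z)&=(1-t)B(z,-tv)+tB(z,(1-t)v)\\&\ge t(c_t|v|^2-D_\eta),\end{aligned}\tag{7}$$
where $c_t=\{\eta(1-t)^2-t\}/4\to\eta/4$ as $t\downarrow0$.

*Step 3: the continuous entropy.* The function $F$ is a polynomial in the $\tanh y_i$ and is bounded away from zero. Thus $\psi=\log F$ is bounded, as are its first two derivatives. For small $t$, Taylor's formula gives, uniformly in $z$,
$$\psi_t(z):=\sup_v\{\psi(z-tv)-tc_t|v|^2\}\le\psi(z)+\frac t\eta|\nabla\psi(z)|^2+o(t).$$
Let $u_1=e^{\psi/(1-t)-V}$, $u_2=e^{-V}$ and $u_3=e^{\psi_t+tD_\eta-V}$. By (7), $u_3(\phi+tv)\ge u_1(\phi)^{1-t}u_2(\phi+v)^t$. The Prékopa–Leindler inequality yields
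$$E_\mu e^{\psi_t+tD_\eta}\ge\big(E_\mu e^{\psi/(1-t)}\big)^{1-t}=1+t\,\mathrm{Ent}_\mu(F)+o(t).$$
Letting $t\downarrow0$,
$$\mathrm{Ent}_\mu(F)\le\frac1\eta E_\mu\frac{|\nabla F|^2}F+D_\eta.\tag{8}$$

*Step 4: return to the spins.* Every law on two points satisfies $\mathrm{Ent}(f^2)\le\frac12\{f(1)-f(-1)\}^2$, and this inequality tensorizes (Diaconis and Saloff-Coste, 1996). The first term in (6) is therefore at most $\mathcal D(f)/2$.

Let $p=\pi_\phi(x_i=1)$, and let $f_\pm$ be $f$ with $x_i$ set to $\pm1$. Then
$$\partial F/\partial y_i=2p(1-p)E_{\pi_\phi}(f_+^2-f_-^2).$$
Since $p(1-p)(f_++f_-)^2\le pf_+^2+(1-p)f_-^2$, the Cauchy–Schwarz inequality gives
$$(\partial F/\partial y_i)^2\le F\,E_{\pi_\phi}(f_+-f_-)^2.$$
As $J\preceq\frac32I$, we obtain $E_\mu(|\nabla F|^2/F)\le\frac32\mathcal D(f)$. Combine this with (6) and (8). ∎

### B.2 Control of the Scores

The next lemma uses the Feynman–Kac argument of Wu (2000). It needs no spectral gap.

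**Lemma B.2.** *Under Assumption 2, if $X_0\sim\pi$, then every score $\psi$ and every $\zeta>0$ satisfy*
$$P\Big(\Big|\frac1t\int_0^t\psi(X_r)\,dr\Big|>\zeta\Big)\le2e^{-t\zeta^2/16}.$$

*Proof.* Let $\psi=\xi_ix_k$ and $v_t(x)=E_x\exp\{\lambda\int_0^t\psi(X_r)dr\}$, so that $\partial_tv_t=(L+\lambda\psi)v_t$. By (2) and $|\psi|\le2$,
$$|\langle\psi,v^2\rangle|=|\langle\psi,v^2-(P_iv)^2\rangle|\le4\|v-P_iv\|\,\|v\|.$$
With (1), this gives $\langle v,(L+\lambda\psi)v\rangle\le4\lambda^2\|v\|^2$. Hence $E_\pi v_t\le\|v_t\|\le e^{4\lambda^2t}$. Apply Markov's inequality with $\lambda=\pm\zeta/8$. ∎

**Lemma B.3.** *There is $\zeta=\zeta(W,\varepsilon)>0$ with the following property. If $|\widehat E\psi|\le2\zeta$ for every score $\psi$, then $\max_{i\ne j}|\widehat J_{ij}-J_{ij}|\le\varepsilon$.*

*Proof.* Fix $i$. Let $d$ be the difference between $\widehat\theta^{(i)}$ and the true coefficient vector, so that $\|d\|_1\le2W$. At the true vector, the gradient of the objective in (3) has entries $-\widehat E(\xi_ix_k)$. Optimality and $(\log\cosh)''\ge\cosh^{-2}W$ on $[-W,W]$ give
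$$\widehat E(d\cdot x)^2\le8W\zeta\cosh^2W.$$
For $j\notin\{0,i\}$, use $\xi_j$ as an instrument. We have $\xi_jx_j\ge1-\tanh W$, and $\xi_jx_k$ is a score for every $k\ne j$. Therefore
$$(1-\tanh W)|d_j|\le|\widehat E\{\xi_j\,d\cdot x\}|+4W\zeta\le2\sqrt{8W\zeta}\cosh W+4W\zeta.$$
Choose $\zeta$ small enough. ∎

### B.3 Concealing One Interaction

In all lower bounds we write $x=(x_1,x_2,y)$ and $z=x_1x_2$, and compare
$$\pi_\alpha(x)\propto e^{\alpha z}\pi_R(y),\qquad\alpha\in\{0,1/4\}.$$
Here $\pi_R$ is an Ising model on $n-2$ spins, called the *reservoir*. The first $2\times2$ block of $J$ has all entries equal to $\alpha$, and its eigenvalues lie in $[0,1/2]$. Thus $\pi_\alpha$ satisfies Assumption 1 whenever $\pi_R$ does.

The two instances always share their initial law. Since $1/4>2\varepsilon$, no estimator meets Definition 1 at time $T$ if the two path laws are at total variation distance less than $1/3$.

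**Lemma B.4.** *Let $G$ be a proper subset of reservoir states, and let $r(y,y')\ge0$ be rates that vanish for $y\notin G$. Suppose that*
$$\sum_{y'}\{\pi_R(y)r(y,y')-\pi_R(y')r(y',y)\}\ge2\pi_R(y)\qquad\text{for all }y\in G.\tag{9}$$
*Consider the reservoir chain with the Glauber rates plus $r$. If, from some initial law, it stays in $G$ up to time $T$ with probability at least $3/4$, then $T_{\rm all}(n,s)\ge T$.*

*Proof.* Let $y$ follow this chain. Let each of $x_1,x_2$ flip at rate one when $y\in G$, and at its Glauber rate otherwise. Write $d(x)$ for the probability flow out of $x$ minus the flow into $x$ under $\pi_\alpha$.

Glauber moves contribute nothing to $d$. Hence $d(x)\ge(2+2-2e^{1/2})\pi_\alpha(x)>0$ if $y\in G$, and $d(x)\le0$ otherwise. Also $\sum_xd(x)=0$.

Let $Z=\sum_xd(x)_+$, and add a jump from $x$ to $x'$ at rate
$$\frac{d(x)_-\,d(x')_+}{Z\,\pi_\alpha(x)}.$$
This balances the flow at every state, so Assumption 2 holds. The added jumps start only from states with $y\notin G$. The rates out of every state with $y\in G$ thus do not depend on $\alpha$, and the two paths can be coupled to agree until $y$ leaves $G$. ∎

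For the reversible classes, fix a *memory* function $\sigma(y)\in\{\pm1\}$. Give $x_1$ and $x_2$ the speed
$$\tfrac23\{1+e^{2\alpha\sigma(y)}\}\in[1,2].$$
The reservoir speeds will be functions of $(z,y)$ that do not depend on $\alpha$.

If $\sigma(y)=z$, both spins flip at rate $2/3$ in both instances. Otherwise they flip at rate $\frac23e^{-2\alpha z}$, and the rates of the two instances differ by at most one in total. Let the two chains make the same jumps whenever possible. For any stopping time $\tau$, this coupling gives
$$\mathrm{TV}\le P(\tau\le T)+E\int_0^{T\wedge\tau}\mathbf 1\{\sigma(y_t)\ne z_t\}\,dt.\tag{10}$$
The right side is computed under $\alpha=0$, where $z$ flips at the constant rate $4/3$.

Now partition the states $(z,y)$ into *cells* of the form $\{z\}\times A$, with $A$ connected under single flips. Let $L_0$ be the generator that flips $z$ at rate $4/3$ and runs the Glauber dynamics on $y$. Let $\Pi$ be conditional expectation given the cell, under $\pi_0$. The *averaged chain* is the Markov chain on cells with generator $\Pi L_0\Pi$.

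**Lemma B.5.** *Suppose some cells are designated good, and $\pi_0(\sigma\ne z\mid\text{cell})\le n^{-2}$ on each of them. If the averaged chain, started from some cell, stays in good cells up to time $T\le n$ with probability at least $3/4$, then $T_{\rm rev}(n,s)\ge T$.*

*Proof.* Give a reservoir flip speed $1+\rho$ if it stays within a cell, and speed one otherwise. This rule is symmetric in the two endpoints of the flip, so both instances belong to the class $\mathrm{rev}$.

Under $\alpha=0$ the generator is $L_0+\rho L_1$, where $L_1$ consists of the Glauber flips within cells. Let $\tau$ be the first exit from the good cells, and kill the chain at $\tau$. On the good states, both operators are self-adjoint, $L_1\preceq0$, and $\Pi$ is the orthogonal projection onto $\ker L_1$. First-order perturbation theory for symmetric matrices (Kato, 1966, Chapter II) gives
$$e^{t(L_0+\rho L_1)}\to e^{t\Pi L_0\Pi}\Pi\qquad\text{as }\rho\to\infty,\text{ for each }t>0.$$
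By dominated convergence, the right side of (10) tends to a limit of at most $1/4+Tn^{-2}<1/3$. Take $\rho$ large and finite. ∎

## Appendix C. Proofs of the Results in Section 4

### C.1 Proof of Theorem 1

For $t>0$, let $f^2$ be the density of $X_t$ with respect to $\pi$. Irreducibility lets us take $f>0$. By $\log u\le u-1$ and (1),
$$K'(t)=2\sum_{x,x'}\pi(x)f(x)^2q(x,x')\log\frac{f(x')}{f(x)}\le2\langle f,Lf\rangle\le-\kappa\mathcal D(f).$$
Thus $K$ is nonincreasing, and Lemma B.1 gives
$$K'\le-\frac{\kappa\eta}2(K-D_\eta)\qquad\text{for every }\eta\in(0,1/4].\tag{11}$$

Also $K\le\log(1/\min_x\pi(x))\le3Wn$. When $K>0$, choose $\eta=c_0\sqrt{K/n}$ with $c_0=1/(60\sqrt W)$, so that $\eta\le1/4$. If $K\ge ns_+^2/c_0^2$, then $\eta\ge s_+$ and $D_\eta\le1536n\eta^2\le K/2$. In that case (11) gives $K'\le-cK^{3/2}/\sqrt n$.

Fix $t$. Either $K(t)\le ns_+^2/c_0^2$, or this differential inequality holds on all of $(0,t]$ and yields $K(t)\le Cn/t^2$. This proves the theorem for $s\ge0$.

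If $s<0$, we also apply (11) with $\eta=|s|/2$, for which $D_\eta=0$. Then
$$K(t)\le e^{-\kappa|s|t/8}K(t/2)\le Cnt^{-2}e^{-\kappa|s|t/8}.\qquad∎$$

### C.2 Proof of Theorem 2

**Upper bound.** Take $\zeta$ from Lemma B.3. Let $A$ be the event that the time average of some score over $[T/2,T]$ exceeds $\zeta$ in absolute value. If $X_{T/2}$ had law $\pi$, Lemma B.2 would bound the probability of $A$ by $2n^2e^{-T\zeta^2/32}$.

The actual path law on $[T/2,T]$ has divergence $K(T/2)$ from the stationary one. Data processing, applied to the indicator of $A$, gives
$$P(A)\le\frac{K(T/2)+\log2}{T\zeta^2/32-\log(2n^2)}\tag{12}$$
whenever the denominator is positive.

Write $R=R(n,s)$, and let $T\ge C_1R$ with $C_1$ large. We apply Theorem 1 in two cases.

- If $s\ge-n^{-1/3}$, then $R\ge\max(n^{1/3},ns_+^2)$, so $K(T/2)\le CR$.
- If $s\le-n^{-1/3}$, then $K(T/2)\le Cns^2(n|s|^3)^{-1}\le CR$.

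In both cases $C$ does not grow with $C_1$. Moreover $R\gtrsim\log n$, as one sees by treating $|s|\le n^{-1/6}$ and $|s|>n^{-1/6}$ separately. Thus (12) is at most $1/6$ for large $C_1$.

Given the path, take $n_0\ge8\zeta^{-2}\log(12n^2)$. By Hoeffding's inequality, with probability at least $5/6$ every sampled score average is within $\zeta$ of its time average. Lemma B.3 completes the upper bound.

**Lower bound for $s\le n^{-1/3}$.** Let $N=n-2$ and $\delta=\max(-s,4n^{-1/3})$, and use the reservoir of Lemma A.1. Put $M_0=\sqrt N/\delta$ and $G=\{M\ge M_0\}$. Start at $M=N$. On $G$, add a flip of a uniformly chosen plus spin at total rate
$$r(M)=\frac2{p(M)}\sum_{M'\ge M}p(M').$$
The net added flow out of level $M$ is $2p(M)$. By exchangeability, (9) holds with equality.

By (4), on $G$ we have
$$r(M)\le\frac2{1-e^{-2\delta M/N}}\le\frac{2N}{\delta M}\le2\delta M.$$
We also have $2\le\delta M$ and $N/M\le\delta M$ there. Let $U=M^{-2}+(\delta N^2)^{-1}$. By (5), the generator $L_R$ of the reservoir chain satisfies, on $G$,
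$$L_RU\le\frac C{M^3}\Big\{\delta M+2+\frac{M^3}{N^2}+\frac NM+r(M)\Big\}\le C\delta U.$$

Initially $U\le2/(\delta N^2)$, and $U\ge M_0^{-2}$ at the exit time $\tau$ from $G$. Optional stopping for $e^{-C\delta t}U$ gives
$$P(\tau\le T)\le\frac{2e^{C\delta T}}{N\delta^3}.$$
The right side equals $1/4$ at $T=(C\delta)^{-1}\log(N\delta^3/8)$. Since $n\delta^3\ge64$, this time is at least $cR(n,s)$. Apply Lemma B.4.

**Lower bound for $s\ge n^{-1/3}$.** We build a binary counter. Let $\ell$ be the largest integer with $2^\ell\le ns^2/16$. For $0\le j<\ell$, take a block from Lemma A.2 with $\omega=2^j$. Let its size $m_j$ be the least odd integer that is at least $8(2^j+3\log n)/s^2$. Then
$$\sum_jm_j\le n/2+O(n^{2/3}\log^2n)\le n-2.$$
Given its sign, each block has $|M_j|=1$ with probability at most $n^{-3}$.

Define the level $k(y)=\sum_j2^j\mathbf 1\{M_j>0\}$. Level $k$ has $\pi_R$-probability proportional to $e^k$. Let $G=\{k<2^\ell-1\}$. From level $k$ in $G$, add a jump at rate four to a fresh draw from $\pi_R(\cdot\mid\text{level }k+1)$. The left side of (9) is at least $4(1-e^{-1})\pi_R(y)$, so (9) holds.

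Start from $\pi_R(\cdot\mid\text{level }0)$. Compare this chain with the one in which Glauber flips that change the level are suppressed. Given the times of the added jumps, the modified chain always has law $\pi_R$ conditioned on its current level. The expected number of suppressed flips by time $T$ is therefore at most $Tn^{-2}$.

The two chains agree until such a flip occurs, and the modified chain needs $2^\ell-1$ added jumps to leave $G$. Hence the exit time satisfies
$$P(\tau\le T)\le Tn^{-2}+\frac{4T}{2^\ell-1}.$$
This is at most $1/4$ for $T=(2^\ell-1)/32\gtrsim ns^2$. Apply Lemma B.4. ∎

### C.3 Proof of Theorem 3

The upper bound follows from Theorem 2. Put $n'=n/\log n$.

**The case $s\le(n')^{-1/3}$.** Use the reservoir of Lemma A.1 with $N=n-2$ and $\delta=\max\{-s,C_1(n')^{-1/3}\}$, where $C_1$ is large. Let $w$ be the least even integer that is at least $\sqrt{N\log n}$, and let $M_0=10w/\delta$.

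For $z=\pm1$ and $k\in\mathbb Z$, take as a cell each nonempty set
$$\{z\}\times\{y:\ M/w-z\in[4k+1,4k+4]\}.$$
Such a set is connected, because it consists of at least two consecutive levels of $M$ or of one extreme configuration. All other states are singleton cells.

Define $\sigma(y)$ as the unique sign for which $M/w-\sigma(y)\in\bigcup_k(4k,4k+2]$. Call a cell good if $M\ge M_0$ throughout it.

States outside the displayed sets have $\sigma=z$. Within a displayed set, $\sigma\ne z$ only if $M$ is more than $w$ above the lower endpoint of its interval. The shift $M\mapsto M-w$ maps those levels into the same cell. By (4), every good cell therefore satisfies
$$\pi_0(\sigma\ne z\mid\text{cell})\le e^{-\delta M_0w/N}\le n^{-2}.$$

Fix a smooth nondecreasing function $S$ with $S(u+4)=S(u)+4$ and $S=4$ on $[1,4]$. The quantity $\widetilde M=wS(M/w-z)$ is constant on cells, and $|\widetilde M-M|\le5w$. Put $U=\widetilde M^{-2}+(\delta N^2)^{-1}$.

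For $M\ge M_0-2$, the function $U$ is nonincreasing in $M$, with $|U'|\le CM^{-3}$ and $|U''|\le Cw^{-1}M^{-3}$. A flip of $z$ changes it by at most $CwM^{-3}$. On good cells, $\max(2,N/w)\le w\le\delta M$, so (5) gives
$$L_0U\le\frac C{M^3}\Big(\delta M+2+\frac{M^3}{N^2}+\frac Nw+w\Big)\le C\delta U.$$
Applying $\Pi$ gives the same inequality for the averaged chain.

Start in the cell containing $z=1$, $M=N$. This cell is good for large $C_1$, and $U\le C/(\delta N^2)$ there. On the first cell visited that is not good, $0<\widetilde M\le2M_0$. Optional stopping bounds the probability of exit by time $T$ by
$$\frac{Ce^{C\delta T}M_0^2}{\delta N^2}\le\frac{Ce^{C\delta T}}{n'\delta^3}.$$
For large $C_1$, this is at most $1/4$ up to a time of order $\delta^{-1}\log(n'\delta^3)\gtrsim R(n',s)$. Apply Lemma B.5.

**The case $s\ge(n')^{-1/3}$.** Let $m$ be the least odd integer that is at least $32s^{-2}\log n$. Take $B=\lfloor(n-2)/m\rfloor\asymp n's^2$ blocks from Lemma A.2, each with $\omega=2\log n$. Given its sign, each block has $|M_j|=1$ with probability at most $n^{-3}$.

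Let $\sigma(y)=(-1)^{\#\{j:M_j>0\}}$. For $1\le k\le B$, define
$$\mathcal C_k=\{z=(-1)^k,\ M_j>0\text{ for }j<k,\ M_j<0\text{ for }j>k\}.$$
These sets are disjoint and connected. Take them as cells, with all other states as singletons, and call $\mathcal C_1,\dots,\mathcal C_{B-1}$ good. On $\mathcal C_k$, we have $\sigma\ne z$ exactly when $M_k<0$, which has conditional probability at most $n^{-2}$.

From a good cell $\mathcal C_k$, the averaged chain moves to $\mathcal C_{k+1}$ at rate at most $4/3$. Any other move requires either a flip of $z$ while $M_k<0$, or a sign change in another block. These moves have total rate at most $3n^{-2}$.

Starting from $\mathcal C_1$, the probability of exit by $T=(B-1)/12$ is at most $1/9+3/n\le1/4$. Apply Lemma B.5. ∎

### C.4 Proof of Theorem 4

For $s<0$, we have $R(n,s)\lesssim|s|^{-1}\log n$, so the first claim follows from Theorem 2.

**A reduction to one slow block.** Suppose an $m$-spin model satisfies Assumption 1, and its Glauber generator $\mathcal G$ has spectral gap
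$$\gamma=(20m/n)^{1/3}\le1/128.\tag{13}$$
We show that $T_{\rm bd}(n,s)\ge T:=1/(128\gamma)$.

Choose $f$ and $y^*$ with $\mathcal Gf=-\gamma f$ and $\max|f|=f(y^*)=1$. Let $N=\lceil9/\gamma^3\rceil$. The reservoir consists of $2N$ copies $y_1,\dots,y_{2N}$ of the block, all started at $y^*$. They fit within $n-2$ spins by (13). Give half of the blocks the label $\epsilon_k=1$ and the rest the label $\epsilon_k=-1$. Define
$$D=\sum_k\epsilon_kf(y_k),\qquad\theta=\sqrt{\gamma N}\ge3/\gamma,\qquad H=D-\theta z.$$
The memory is $\sigma(y)=\operatorname{sign}D$, with $\operatorname{sign}0=1$. If $\sigma\ne z$, then $|H|\ge\theta$.

Every spin of block $k$ gets speed $a_k=2$ if $\epsilon_kH-f(y_k)>0$, and speed $a_k=1$ otherwise. This condition does not involve $y_k$, so both instances belong to the class $\mathrm{bd}$. We work under $\alpha=0$.

Let $\tau$ be the first time that $\sum_k\{1-f(y_k)\}$ exceeds $N/4$. This sum is nonnegative, starts at zero and has drift at most $4\gamma N$. Hence $P(\tau\le T)\le16\gamma T=1/8$.

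Before $\tau$, the sum of $f(y_k)$ over either label lies in $[3N/4,N]$. If $H>1$, exactly the blocks with label $1$ have speed two, so $LD\le-\gamma N/2$. If $H<-1$, then likewise $LD\ge\gamma N/2$. In all cases $|LD|\le4\gamma N$. Therefore, before $\tau$,
$$2H\,LD\le\gamma N(9-|H|).$$

Let $Q=H^2+\sum_k\{1-f(y_k)^2\}\ge0$. The squared jumps of $f$ in one block, weighted by their Glauber rates, sum to $\mathcal G(f^2)+2\gamma f^2$. The contribution of reservoir flips to $LQ$ is thus
$$2H\,LD+2\gamma\sum_ka_kf(y_k)^2\le\theta^2(17-|H|).$$
Flips of $z$ contribute at most $6\theta|H|+6\theta^2$. Since $\theta\ge12$, we obtain $LQ\le\theta^2(23-|H|/2)$ before $\tau$.

Initially $Q=\theta^2$. Dynkin's formula and $T\ge1$ give
$$E\int_0^{T\wedge\tau}|H_t|\,dt\le2+46T\le48T.$$
The last term of (10) is then at most $48T/\theta\le1/8$. So $\mathrm{TV}\le1/4$, which proves the reduction.

**Choice of the block.** Consider the laws proportional to $\exp\{\beta M^2/(2m)\}$ for $\beta\in[0,1+s]$. Their spectral gap is continuous in $\beta$ and equals one at $\beta=0$. To obtain the equality in (13), it suffices to find one such $\beta$ with gap at most $(20m/n)^{1/3}$.

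At $\beta=1$, the variable $M/m^{3/4}$ converges in law to the density proportional to $e^{-u^4/12}$ (Ellis and Newman, 1978). Hence $EM^2\gtrsim m^{3/2}$, and the Rayleigh quotient of $M$ bounds the gap by $2m/EM^2\le Cm^{-1/2}$. Taking $m=\lceil C_1n^{2/5}\rceil$ with $C_1$ large gives (13) with $\gamma\asymp n^{-1/5}$.

For the second bound we may assume $ns^2/\log n\ge n^{3/5}$, since otherwise the first bound is the larger one. Let $m$ be the least odd integer that is at least $32s^{-2}\log n$. By Lemma A.2 with $\omega=0$, the Rayleigh quotient of $\operatorname{sign}M$ at $\beta=1+s$ is at most $2mn^{-3}$. This gives (13) with $\gamma\asymp(ns^2/\log n)^{-1/3}$. ∎

## References

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276.

Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician* 24.

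Bobkov, S. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10.

Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *STOC*.

Bresler, G., Gamarnik, D. and Shah, D. (2018). Learning graphical models from the Glauber dynamics. *IEEE Trans. Inform. Theory* 64.

Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* 6.

Ding, J., Lubetzky, E. and Peres, Y. (2009). The mixing time evolution of Glauber dynamics for the mean-field Ising model. *Comm. Math. Phys.* 289.

Eldan, R., Koehler, F. and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* 182.

Ellis, R. and Newman, C. (1978). Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Z. Wahrsch. Verw. Gebiete* 44.

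Gaitonde, J., Moitra, A. and Mossel, E. (2025). Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173.

Gaitonde, J. and Mossel, E. (2024). A unified approach to learning Ising models: beyond independence and bounded width. *STOC*.

Horowitz, J. and Esposito, M. (2014). Thermodynamics with continuous information flow. *Phys. Rev. X* 4.

Jayakumar, A., Lokhov, A., Misra, S. and Vuffray, M. (2024). Discrete distributions are learnable from metastable samples. arXiv:2410.13800.

Kato, T. (1966). *Perturbation Theory for Linear Operators*. Springer.

Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *FOCS*.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D. (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*.

Reimann, P. (2002). Brownian motors: noisy transport far from equilibrium. *Phys. Rep.* 361.

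Risteski, A. and Vuong, T.-D. (2026). A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

Shen, E., Wu, T., Majid, M. and Moitra, A. (2026). Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230.

Tirukkonda, V. and Dasarathy, G. (2026). Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics. arXiv:2607.18559.

Wu, L. (2000). A deviation inequality for non-reversible Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.* 36.

Wu, S., Sanghavi, S. and Dimakis, A. (2019). Sparse logistic regression learns all discrete pairwise graphical models. *NeurIPS*.
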